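# LQ Control with Universal Riccati Equations: One Control and One Brownian Motion

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the Riccati differential equation of stochastic linear–quadratic (LQ) control is universal, already for constant coefficients, a scalar control and a scalar Brownian motion. For every polynomial differential equation with rational coefficients, there is one such Riccati equation whose rank-one solutions reproduce all of its trajectories. We use this to determine the optimal values of finite-horizon problems with rational data and nonnegative weights: they are exactly the nonnegative upper semicomputable reals. A single integer system, with one control, one Brownian motion and no running cost, produces all of them as the terminal output varies. For this system, approximate null controllability of a given output is $\Pi^0_2$-complete, so it has no Kalman-type test. With two Brownian motions and vector controls, dissipativity is undecidable, even when the system is stabilizable, the control weight is positive definite, and the associated linear matrix inequality is strictly feasible.

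**Key words:** stochastic LQ control, Riccati equation, universality, output controllability, dissipativity.

**AMS subject classification:** 93E20, 93B05, 03D78.

## 1 Introduction

This paper concerns the stochastic linear–quadratic (LQ) problem

$$\text{(LQ)}\qquad \min\quad \mathsf E\Big[\int_0^T (x^\top Qx+u^\top Ru)\,dt+x(T)^\top Gx(T)\Big]\tag{1}$$

$$\text{s.t.}\quad dx=(Ax+Bu)\,dt+(Cx+Du)\,dW,\qquad x(0)=x_0\in\mathbb R^n.\tag{2}$$

All matrices are constant, and $Q,R,G$ are symmetric. Controls are adapted and square integrable. Except in §7, the Brownian motion $W$ is scalar. In terms of the time to go $s=T-t$, the Riccati equation of (LQ) is

$$P'=A^\top P+PA+C^\top PC+Q-(PB+C^\top PD)(R+D^\top PD)^{-1}(B^\top P+D^\top PC),\quad P(0)=G.\tag{3}$$

When $C=D=0$, equation (3) is a linear flow viewed on a Grassmannian, and its phase portrait is well understood [15]. When $D\ne0$, it makes sense even for singular or indefinite $R$, as Chen, Li and Zhou [5] observed. This led to generalized Riccati equations [2], to a characterization of finiteness by regularized equations [16], and recently to a Riccati equation with a compensating measure [24]. These results describe the value in singular cases, but do not say whether it can be calculated.

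Yao, Zhang and Zhou [22] sought a complete computational treatment. For an infinite horizon and stabilizing controls, they replaced the algebraic Riccati equation by a semidefinite program (SDP), and added an $\epsilon$-approximation for problems without an optimal control; see also [17]. Under their assumptions the value matrix is the greatest solution of a linear matrix inequality (LMI). Rational data therefore give algebraic optimal values.

Our aim is to find out what replaces this picture when the horizon is finite or stability is not imposed. We prove three results.

First, (3) has no special dynamics. Every polynomial differential equation with rational coefficients embeds, for all initial values and all times of existence, in an equation (3) with a scalar control and $Q=R=0$ (Theorem 3.3). The term $D^\top PD$ stays positive along the embedded solutions.

Second, we identify the optimal values for rational data and nonnegative weights. They are precisely the nonnegative infima of computable sequences of rationals. Moreover, there is one integer system (2), with a scalar control and a fixed initial state, for which

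$$V(g):=\inf_u\ \mathsf E\,\big(g^\top x(1)\big)^2,\qquad g\in\mathbb Z^n,\tag{4}$$

takes every one of these values (Theorem 5.2). The condition $V(g)=0$ says that the output $g^\top x$ is approximately null controllable at time $1$. Approximate controllability of the whole state has a Kalman-type criterion [6], and rank conditions are known that ensure an exact form of output controllability [20]. In contrast, deciding whether $V(g)=0$ is strictly harder than the halting problem.

Third, Willems' LMI test for dissipativity [21] has no algorithmic counterpart for systems with two Brownian motions. This remains so for stabilizable systems whose primal SDP is strictly feasible (Theorem 7.1).

Several ideas come from elsewhere. The question of universality follows Tao [19], and the form of the second result follows the description of entropies by Hochman and Meyerovitch [8]. Encoding computation in elementary functions goes back to Richardson [13]. Simulation by polynomial equations is in [7], and compression into finite time is in [12]. Bilinearization by monomials is classical [4]. The main difficulty here is that one control supplies only one scalar nonlinearity. We overcome it with a global algebraic version of the embedding theorems of Aeyels [1] and Takens [18]. It can be read as a primitive element theorem, in the spirit of [9], whose denominator has no real zero.

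The paper proceeds as follows. Preliminaries are in §2, and the embedding theorem is in §3. In §4 we construct a differential equation that sums the output of any program. The two constructions are combined in §5. Examples follow in §6, dissipativity is treated in §7, and §8 concludes.

## 2 Preliminaries

### 2.1 Regular Solutions

**Definition 2.1** A solution of (3) on an interval is *regular* if $R+D^\top PD\succ0$ throughout that interval.

Let $P$ be regular on $[0,T-t_0]$, and put $K=-(R+D^\top PD)^{-1}(B^\top P+D^\top PC)$. By Itô's formula, the cost incurred from time $t_0$ onward equals

$$\mathsf E\,x(t_0)^\top P(T-t_0)x(t_0)+\mathsf E\int_{t_0}^T(u-Kx)^\top(R+D^\top PD)(u-Kx)\,dt,\tag{5}$$

where $P$ and $K$ in the integral are evaluated at $T-t$. In particular, $u=Kx$ is optimal on $[t_0,T]$.

The next lemma produces rank-one solutions. Its exponential factor is familiar from mean–variance portfolio selection [25], where $\theta$ is the market price of risk.

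**Lemma 2.2** Let the control be scalar and $Q=R=0$. Suppose that on $[0,T_0)$,

$$v'=(A-\theta C)^\top v,\qquad B^\top v=\theta\,D^\top v,\qquad D^\top v\neq0.\tag{6}$$

Then $P=c\,vv^\top$, with $c(s)=\exp(-\int_0^s\theta^2)$, is a regular solution of (3) for $G=v(0)v(0)^\top$.

**Proof.** We have $D^\top PD=c(D^\top v)^2>0$ and $PB+C^\top PD=c(D^\top v)(\theta v+C^\top v)$. The right side of (3) is therefore

$$c\big[A^\top vv^\top+vv^\top A+C^\top vv^\top C-(\theta v+C^\top v)(\theta v+C^\top v)^\top\big].$$

This equals $c\,[v'v^\top+v(v')^\top-\theta^2vv^\top]=P'$. □

**Lemma 2.3** In Lemma 2.2, let $T_0=1$ and $x_0^\top v\equiv1$. Then

$$V(v(0))=\exp\Big(-\int_0^1\theta^2\,ds\Big),$$

where the integral may be infinite.

**Proof.** By (5), $\xi^\top P(s)\xi$ is at most the cost of the zero control from $\xi$ over the horizon $s$. Hence $P$ is bounded on $[0,1)$. For every control and every $\delta\in(0,1)$, (5) also gives

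$$\mathsf E\,(v(0)^\top x(1))^2\ \ge\ \mathsf E\,x(\delta)^\top P(1-\delta)x(\delta).$$

As $\delta\downarrow0$, $x(\delta)\to x_0$ in mean square, so the right side is $c(1-\delta)+o(1)$. This proves the lower bound. For the upper bound, use $u=0$ on $[0,\delta]$ and $u=Kx$ afterwards. Equality then holds above, and we again let $\delta\downarrow0$. □

### 2.2 Computability

A real number is *computable* if a program approximates it to any requested accuracy. It is *upper semicomputable* if it is the infimum of a computable sequence of rationals. The second class is strictly larger.

Let $\varphi_a$, $a\in\mathbb N$, be a standard enumeration of the partial computable functions. *Program $a$* computes $\varphi_a(0),\varphi_a(1),\dots$ in turn and prints each value when it is found, at most one per step. Kleene's recursion theorem says that, from a program for a total computable map $a\mapsto a^*$, one can compute an $a$ with $\varphi_a=\varphi_{a^*}$.

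A set is in $\Pi^0_2$ if it is defined by a formula $\forall i\,\exists j$ with a decidable predicate. The set of programs that print infinitely often is $\Pi^0_2$-complete. For these facts see [14].

A function on the natural numbers is *Kalmár elementary* if it can be computed in time bounded by a fixed tower of exponentials. We use the following theorem of Mazzanti [11] and Marchenkov [10].

**Proposition 2.4** Every Kalmár elementary function is a composition of projections, constants and the functions $x+y$, $\max(x-y,0)$, $\lfloor x/y\rfloor$ and $2^x$, where $\lfloor x/0\rfloor=0$.

The $\epsilon$-approximation gives a necessary condition on optimal values.

**Proposition 2.5** If the data of (LQ) are rational and $Q,R,G\succeq0$, its value is the infimum of a sequence of positive rationals that can be computed from the data.

**Proof.** Let $V_\epsilon$ be the value with $R+\epsilon I$ in place of $R$. Interchanging infima shows that the original value is $\inf_iV_{1/i}$. For $\epsilon>0$, equation (3) has a positive semidefinite solution on $[0,T]$, bounded by the cost of the zero control [23, Chapter 6]. Its right side has explicit bounds and Lipschitz constants near this set of matrices. Euler's method thus computes $V_{1/i}$ to any accuracy, and we choose a rational in $(V_{1/i},V_{1/i}+1/i)$. □

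## 3 Universality

We use one of two clocks, indexed by $\kappa\in\{0,1\}$ and defined by $\rho'=-\rho^\kappa$, $\rho(0)=1$. Thus $\rho=1-s$ on $I_0=[0,1)$, or $\rho=e^{-s}$ on $I_1=[0,\infty)$. A *clocked system* is an equation

$$\rho'=-\rho^\kappa,\qquad y_i'=f_i(\rho,y)\quad(1\le i\le k),\qquad f_i\in\mathcal O:=\mathbb Q[\rho,\rho^{-1},y_1,\dots,y_k].\tag{7}$$

Let $\partial$ be the derivation of $\mathcal O$ defined by (7). We regard elements of $\mathcal O$ as functions on $X=(\mathbb C\setminus\{0\})\times\mathbb C^k$, and set $\ell=2k+2$.

The key lemma recovers the whole state from the clock and the derivatives of one function. That function can be prescribed up to a multiple of any power of $\rho$.

**Lemma 3.1** Let $w_0\in\mathcal O$ and $N\in\mathbb N$. There is $h\in\mathbb Q[\rho,y]$, of degree less than $2\ell$, such that

$$w=w_0+\rho^Nh,\qquad \mathcal S=\mathbb Q[\rho,w,\partial w,\dots,\partial^{\ell-1}w]$$

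have the following property. For any $\psi_1,\dots,\psi_r\in\mathcal O$ there is $d\in\mathcal S$, positive at every real point of $X$, with $d\psi_i\in\mathcal S$ for all $i$.

**Proof.** Let $\mathcal H$ be the complex vector space spanned by $w_0$ and all $\rho^Nh$ with $\deg h<2\ell$. For $p\in X$ and $w\in\mathcal H$, put

$$J_p(w)=\big(\partial^jw(p)\big)_{0\le j<\ell},\qquad \Psi_w(p)=\big(\rho(p),J_p(w)\big).$$

Since $\partial\rho$ has no zero on $X$, the vectors

$$J_p\big(b\,(\rho-\rho(p))^j\big),\qquad 0\le j<\ell,\tag{8}$$

form a triangular basis of $\mathbb C^\ell$ whenever $b(p)\ne0$. We show that $\Psi_w$ has three properties for all $w$ outside a proper algebraic subset of $\mathcal H$.

*Immersion.* It suffices to consider tangent vectors $\xi\ne0$ at $p$ with $d\rho(\xi)=0$. Choose $i$ with $dy_i(\xi)\ne0$, and let

$$b_j=\rho^N(y_i-y_i(p))(\rho-\rho(p))^j,\qquad 0\le j<\ell.$$

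On the hyperplane $\rho=\rho(p)$ we have $\partial^{j'}b_j=0$ for $j'<j$, and $\partial^jb_j$ is a nonzero constant times $y_i-y_i(p)$. The linear map $w\mapsto(d(\partial^jw)_p\,\xi)_{j<\ell}$ is therefore onto, and its kernel has codimension $\ell$. The pairs $(p,[\xi])$ form a variety of dimension $2k<\ell$. So the union of these kernels lies in a proper algebraic subset of $\mathcal H$.

*Injectivity.* Let $p\ne q$ and $\rho(p)=\rho(q)$. Choose $i$ with $y_i(p)\ne y_i(q)$, and take $b=\rho^N(y_i-y_i(q))^\ell$ in (8). The functions $b(\rho-\rho(p))^j$ lie in $\mathcal H$ and are annihilated by $J_q$. Hence

$$\Lambda(p,q):=\ker(J_p-J_q)$$

has codimension $\ell$. Let $Z$ be the closure of the set of pairs $(p,\Lambda(p,q))$ in the product of $X$ with the Grassmannian of such subspaces. That set is constructible, so $Z$ is algebraic, of dimension at most $2k+1$. The union $\mathcal U$ of the subspaces occurring in $Z$ has dimension at most $\dim\mathcal H-1$. For $w\notin\mathcal U$, the map $\Psi_w$ is injective.

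*No approach from infinity.* Suppose that $\Psi_w(q_m)\to\Psi_w(p)$ and $|y_i(q_m)|\to\infty$ for some $i$. Put $p_m=(\rho(q_m),y(p))$. Then $p_m\to p$ and $(J_{p_m}-J_{q_m})(w)\to0$. The functions

$$\rho^N\big(1-y_i/y_i(q_m)\big)^\ell(\rho-\rho(p))^j,\qquad 0\le j<\ell,$$

converge in $\mathcal H$ and are annihilated by $J_{q_m}$. By (8), their images under $J_{p_m}$ converge to a basis. Correcting $w$ by a combination of them gives $w_m\in\Lambda(p_m,q_m)$ with $w_m\to w$. The Grassmannian is compact, so $w\in\mathcal U$. Thus no such sequence exists for $w\notin\mathcal U$.

Rational points are Zariski dense in $\mathcal H$, and the three properties are invariant under nonzero scaling. We may therefore fix a rational $w=w_0+\rho^Nh$ that has all three.

For this $w$, the convergence $\Psi_w(q_m)\to\Psi_w(p)$ implies $q_m\to p$. Let $Y$ be the Zariski closure of $\Psi_w(X)$, which is also its Euclidean closure. Near $\Psi_w(p)$, the set $Y$ is then the image of a small neighborhood of $p$ under an embedding. Hence $\Psi_w(p)$ is a smooth point of $Y$.

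An injective morphism in characteristic zero is birational onto the closure of its image. Each $\psi_i$ thus defines a rational function on $Y$ that is holomorphic near the smooth point $\Psi_w(p)$, and is consequently regular there.

It follows that the ideal $\{d\in\mathcal S:\ d\psi_i\in\mathcal S\text{ for all }i\}$ has no common zero on $X$. Here we use that this ideal is the kernel of a $\mathbb Q$-linear map, so its formation commutes with extension of scalars to $\mathbb C$. Take for $d$ the sum of the squares of a finite set of generators. □

**Proposition 3.2** Let $w$ be as in Lemma 3.1, and put $\theta=\partial^\ell w$. There are integer matrices $A,C$, integer vectors $B,D,x_0,L_1,\dots,L_k$, and $v\in\mathcal O^n$ such that

$$\partial v=(A-\theta C)^\top v,\qquad B^\top v=\theta D^\top v,\qquad L_i^\top v=y_iD^\top v,\qquad x_0^\top v=1.$$

Moreover, $D^\top v>0$ at every real point of $X$.

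**Proof.** Apply Lemma 3.1 to $\theta,y_1,\dots,y_k$, and write $z_j=\partial^jw$. The elements $d$, $d\theta$ and $dy_i$ of $\mathcal S$ are polynomials in $\rho,z_0,\dots,z_{\ell-1}$. After multiplying $d$ by a positive integer, their coefficients are integers.

Let $v$ list all monomials in these variables up to the largest degree that occurs. Let $D,B,L_i,x_0$ be the coefficient vectors of $d,\,d\theta,\,dy_i,\,1$. On polynomials in $(\rho,z)$, the chain rule gives

$$\partial=\Big(-\rho^\kappa\frac{\partial}{\partial\rho}+\sum_{j<\ell-1}z_{j+1}\frac{\partial}{\partial z_j}\Big)+\theta\,\frac{\partial}{\partial z_{\ell-1}}.$$

Neither the operator in parentheses nor $\partial/\partial z_{\ell-1}$ raises degrees. They act on $v$ by integer matrices, which we call $A^\top$ and $-C^\top$. □

**Theorem 3.3** Let $f:\mathbb R^k\to\mathbb R^k$ be polynomial with rational coefficients. There exist an integer system (2) with a scalar control, integer vectors $L_i$, and a polynomial map $g:\mathbb R^k\to\mathbb R^n$ with the following property. Whenever $y'=f(y)$ on $[0,T_0)$, where $T_0\le\infty$, equation (3) with

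$$Q=R=0,\qquad G=g(y(0))\,g(y(0))^\top$$

has a regular rank-one solution on $[0,T_0)$, and

$$y_i(s)=\frac{L_i^\top P(s)D}{D^\top P(s)D},\qquad 1\le i\le k.$$

**Proof.** Use Proposition 3.2 with $\kappa=1$, $w_0=0$ and $N=0$, and put $g(y)=v(1,y)$. The function $v(e^{-s},y(s))$ satisfies (6), so Lemma 2.2 applies. □

## 4 Simulation

By Lemma 2.3, an optimal value is determined by the integral of a square. We now construct a clocked system for which such an integral records the output of any program. Put

$$S_a=\sum_j(1+j^2)^{-2}\in[0,\infty],$$

where $j$ runs, with repetitions, over the numbers printed by program $a$. From here on, $M_a$ denotes a positive bound that can be computed from $a$ and may change from line to line. Exponents never depend on $a$.

A *term* is an expression built from variables and rational constants by addition, multiplication and the five functions

$$\exp y,\qquad\sin y,\qquad\arctan y,\qquad\log(1+y^2),\qquad(1+y^2)^{-1}.\tag{9}$$

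Let $\exp_r$ be the $r$-fold iterate of $\exp$. By induction, a term in $(a,\tau,\zeta)$ and its first partial derivatives are bounded by some $\exp_r(a+\tau)$ for $a,\tau\ge0$ and $0\le\zeta\le1$. Let

$$\mathcal D=\{(a,\tau):\ a\in\mathbb N,\ \tau\ge0,\ \operatorname{dist}(\tau,\mathbb Z)\ge e^{-\tau}\}.$$

**Lemma 4.1** For every Kalmár elementary function $F(a,j)$ there is a term $\Phi$ with $|\Phi(a,\tau)-F(a,\lfloor\tau\rfloor)|\le e^{-\tau}$ on $\mathcal D$.

**Proof.** Call a function on $\mathcal D$ *approximable* if, for each $r$, some term is within $1/\exp_r(a+\tau)$ of it. Such a function is bounded by some $\exp_r(a+\tau)$. By the mean value theorem, the class is closed under sums, products and the functions (9). It contains $\pi=4\arctan1$ and $\log2$, so it is closed under cosine as well.

Let $\psi$ be approximable, with $|\psi|\ge1/\exp_r(a+\tau)$ for some $r$. Then $1/\psi$ is approximable, because

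$$\Big|\frac{H^2\psi}{1+H^2\psi^2}-\frac1\psi\Big|\le\frac1{H^2|\psi|^3},$$

and we may take $H=\exp_{r'}(a+\tau)$ with $r'$ arbitrarily large. If $\operatorname{dist}(\psi,\mathbb Z)\ge1/\exp_r(a+\tau)$, it follows that

$$\lfloor\psi\rfloor=\psi-\frac12+\frac1\pi\arctan\frac{\cos\pi\psi}{\sin\pi\psi}$$

is approximable. This applies to $\psi=\tau$.

Now let $\psi,\chi$ be approximable with values in $\mathbb N$. Then $2^\psi=\exp(\psi\log2)$ is approximable. With the odd integer $y=2(\psi-\chi)+1$, so is

$$\max(\psi-\chi,0)=(\psi-\chi)\Big(\frac12+\frac{\arctan y+\arctan(1/y)}\pi\Big).$$

Finally, with $\iota=\max(1-\chi,0)$,

$$\lfloor\psi/\chi\rfloor=(1-\iota)\Big\lfloor\frac{2\psi+1}{2(\chi+\iota)}\Big\rfloor.$$

The last fraction is at distance at least $1/(2\chi+2)$ from $\mathbb Z$, so its integer part is approximable. Proposition 2.4 finishes the proof. □

**Proposition 4.2** For each $\kappa$ there are a clocked system and an element $\eta\in\mathcal O$ with the following property. From $a$ one can compute an integer initial value whose solution $y^a$ exists on $I_\kappa$, is a computable function uniformly in $a$, and satisfies

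$$|y^a|\le M_a/\rho,\qquad\int_{I_\kappa}\eta^2\,ds=S_a+E_a.$$

Here $E_a$ is a real number that is computable uniformly in $a$.

**Proof.** Let $F(a,j)$ be the number printed by program $a$ at step $j$, or $2^j$ if nothing is printed at that step. This function is Kalmár elementary. Take $\Phi$ from Lemma 4.1, and multiply the argument of every occurrence of a function (9) by a new variable $\zeta$. The resulting term $\Phi(a,\tau,\zeta)$ equals the original one at $\zeta=1$. Choose $r\ge1$ so that all of its subterms, and its derivative in $\zeta$, are bounded by $\exp_r(a+\tau)$.

We slow time down by setting

$$\tau_0=\rho^{-1}-1,\qquad\tau_{i+1}=\log(1+\tau_i),\qquad\tau=\tau_{r+2},\qquad\zeta=1-\rho.$$

Then $\tau$ increases from $0$ to $\infty$ on $I_\kappa$. If $\tau\ge a+2$, we have $\tau_{r+1}\ge a+\tau+1$. Since $e^{y+1}-1\ge e^y+1$ for $y\ge1$, this gives $\tau_0\ge\exp_{r+1}(a+\tau)$. Consequently, on all of $I_\kappa$,

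$$e^\tau\exp_r(a+\tau)\le M_a/\rho.\tag{10}$$

Define

$$\eta=\frac{\sqrt{\tau'}}{1+\Phi(a,\tau,\zeta)^2},\qquad\text{where}\quad\sqrt{\tau'}=\exp\Big(\tfrac12\Big[(2-\kappa)\tau_1-\sum_{i=1}^{r+2}\tau_i\Big]\Big).$$

We may assume that $\Phi(a,\tau,0)=0$. Indeed, before choosing $r$ we can multiply the whole term by $\zeta$, which changes nothing at $\zeta=1$.

To obtain a clocked system, start with the constant coordinate $a$. Suppose that $Y$ lies in the current ring and vanishes at $s=0$. We may adjoin $e^Y$, or the pair $\sin Y,\cos Y$, with their usual differential equations. We may also adjoin $b=(1+Y^2)^{-1}$, $\arctan Y$ and $\log(1+Y^2)$, whose derivatives are $-2b^2YY'$, $bY'$ and $2bYY'$. If $Y\ge0$, the same applies to $(1+Y)^{-1}$ and $\log(1+Y)$. All new initial values are $0$ or $1$.

Finitely many such steps produce the $\tau_i$, the subterms of $\Phi$, and $\eta$. The steps do not depend on $a$. The coordinates are explicit functions of $(a,s)$, and (10) bounds them by $M_a/\rho$.

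It remains to evaluate

$$\int_{I_\kappa}\eta^2\,ds=\int_0^\infty\big(1+\Phi(a,\tau,\zeta)^2\big)^{-2}d\tau.$$

By (10) and Lemma 4.1, $|\Phi(a,\tau,\zeta)-F(a,\lfloor\tau\rfloor)|\le M_ae^{-\tau}$ on $\mathcal D$. The part of $[j,j+1]$ excluded from $\mathcal D$ has length at most $2e^{-j}$. Also, $y\mapsto(1+y^2)^{-2}$ is bounded and Lipschitz.

The integral over $[j,j+1]$ therefore differs from the contribution of step $j$ to $S_a$ by at most $M_ae^{-j}$. Each difference is computable from $(a,j)$, and hence so is their sum $E_a$. □

## 5 Synthesis

We would like to take $\theta=\eta$ in Lemma 2.3. Proposition 3.2, however, requires $\theta$ to be an $\ell$-th derivative within $\mathcal O$. Adjoining $\ell$ antiderivatives would increase $k$, and with it $\ell$. We avoid this circularity by a rapid oscillation, which needs only two new coordinates.

**Proposition 5.1** There is an integer system (2), with a scalar control and an integer initial state, for which the following holds. From $a$ one can compute $g_a\in\mathbb Q^n$ and a computable real $\tilde E_a$ such that

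$$V(g_a)=\exp(-\tilde E_a-S_a/2).$$

For $Q=R=0$ and $G=g_ag_a^\top$, equation (3) has a regular solution on $[0,1)$.

**Proof.** Take the system of Proposition 4.2 with $\kappa=0$. Let $k$ be its number of $y$-coordinates plus two, and let $\ell=2k+2$. In this proof, the constants in $O(\cdot)$ are computable from $a$.

Choose an integer $\nu\ge1$ such that $\partial^j\eta=O(\rho^{-\nu})$ along $y^a$ for all $j\le\ell$. Put

$$\mu=2\nu,\qquad\Theta=(\rho^{-\mu}-1)/\mu,\qquad\text{so that}\quad\Theta'=\rho^{-\mu-1}.$$

Adjoin $\cos\Theta$ and $\sin\Theta$, and let

$$w_0=\rho^{\ell(\mu+1)}\eta\cos\Theta.$$

A derivative that falls on the trigonometric factor lowers the power of $\rho$ by $\mu+1$. Any other derivative lowers it by at most one. Since $\ell$ is even,

$$\partial^\ell w_0=\pm\eta\cos\Theta+O(\rho^{\mu-\nu}).$$

Next choose $\nu'$ so that the derivatives up to order $\ell$ of all monomials of degree less than $2\ell$ are $O(\rho^{-\nu'})$. Apply Lemma 3.1 with $N=\ell+\nu+\nu'$, and then Proposition 3.2. None of these choices depends on $a$. We obtain

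$$\theta=\partial^\ell(w_0+\rho^Nh)=\pm\eta\cos\Theta+O(\rho^\nu).$$

Let $\beta=\frac14\eta^2\rho^{\mu+1}\sin2\Theta$. This function vanishes at $s=0$, tends to zero as $s\uparrow1$, and satisfies $\beta'=\frac12\eta^2\cos2\Theta+O(1)$. Hence

$$\theta^2=\tfrac12\eta^2+\beta'+O(1).$$

The remainder is a computable function on $[0,1)$ with a computable bound, so its integral is computable. By Proposition 4.2,

$$\int_0^1\theta^2\,ds=S_a/2+\tilde E_a,$$

with $\tilde E_a$ computable uniformly in $a$. Let $g_a$ be the initial value of $v$, and apply Lemmas 2.2 and 2.3. □

The error $\tilde E_a$ depends on the program. The recursion theorem lets a program compensate for its own error exactly.

**Theorem 5.2** For the fixed system of Proposition 5.1, there is an algorithm that converts any program for a sequence of positive rationals $\alpha_1,\alpha_2,\dots$ into a vector $g\in\mathbb Z^n$ with

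$$V(g)=\inf_i\alpha_i.$$

Consequently, the following three sets coincide:

**(a)** the values $V(g)$, $g\in\mathbb Z^n$, of this one system;

**(b)** the optimal values of all problems (LQ) with rational data and $Q,R,G\succeq0$;

**(c)** the nonnegative upper semicomputable real numbers.

**Proof.** We may assume that $(\alpha_i)$ is nonincreasing. Given $a$, compute a positive integer $\lambda_a$ such that $\lambda_ag_a\in\mathbb Z^n$ and $\lambda_a^2>\alpha_1\exp\tilde E_a$. The numbers

$$\sigma_i=2\big(\log(\lambda_a^2/\alpha_i)-\tilde E_a\big)$$

are positive, nondecreasing and computable from $(a,i)$. Compute rationals $0\le r_1\le r_2\le\cdots$ with $\sigma_i-1/i\le r_i\le\sigma_i$.

Let $a^*$ be a program whose output is generated in stages. At stage $i$ it prints $i$ as many times as it can while its total contribution to $S_{a^*}$ stays at most $r_i$. After that stage the total is within $(1+i^2)^{-2}$ of $r_i$. Hence $S_{a^*}=\sup_i\sigma_i$, which may be infinite.

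The map $a\mapsto a^*$ is total and computable. The recursion theorem gives an $a$ that prints the same sequence as $a^*$, so $S_a=\sup_i\sigma_i$. For $g=\lambda_ag_a$, we obtain

$$V(g)=\lambda_a^2\exp(-\tilde E_a-S_a/2)=\inf_i\alpha_i.$$

Thus (c) is contained in (a). Clearly (a) is contained in (b), and Proposition 2.5 shows that (b) is contained in (c). □

**Corollary 5.3** For the same system, the set $\{g\in\mathbb Z^n:V(g)=0\}$ is $\Pi^0_2$-complete.

**Proof.** With the sequence $(\alpha_i)$ of Proposition 2.5, $V(g)=0$ means $\forall j\,\exists i:\alpha_i<1/j$. For hardness, take any program, and let $1/\alpha_i$ be one plus the number of values it prints in $i$ steps. Theorem 5.2 gives a $g$ such that $V(g)=0$ exactly when the program prints infinitely often. □

**Corollary 5.4** Let $V_\epsilon(g)$ be the value (4) with the control cost $\epsilon\,\mathsf E\int_0^1u^2dt$ added. For the same system, there is $g\in\mathbb Z^n$ such that $V_{1/i}(g)-V(g)$ is bounded by no computable sequence of rationals tending to zero.

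**Proof.** Choose $g$ so that $V(g)$ is not computable. The numbers $V_{1/i}(g)$ are computable uniformly in $i$, so such a bound would make $V(g)$ computable. □

The problems constructed in Theorem 5.2 have a regular Riccati solution and an optimal feedback for every horizon $T<1$. They can degenerate only at $T=1$.

## 6 Examples

The general construction produces large matrices, but familiar nonlinear dynamics already appear with four states.

**Example 6.1** Consider the system

$$\begin{aligned}
d\xi_0&=u\,dW, & d\xi_1&=(-10\xi_1+28\xi_2+u)\,dt,\\
d\xi_2&=(10\xi_1-\xi_2)\,dt-\xi_3\,dW,\qquad & d\xi_3&=-\tfrac83\xi_3\,dt+\xi_2\,dW.
\end{aligned}$$

For $v=(1,y_1,y_2,y_3)^\top$ we have $\theta=y_1$, and (6) becomes the Lorenz system

$$y_1'=10(y_2-y_1),\qquad y_2'=28y_1-y_2-y_1y_3,\qquad y_3'=y_1y_2-\tfrac83y_3.$$

From the initial state $(1,0,0,0)^\top$, the minimum of $\mathsf E(v(0)^\top\xi(T))^2$ is $\exp(-\int_0^Ty_1^2)$. The optimal feedback is

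$$u=-y_1\,v^\top\xi-y_3\xi_2+y_2\xi_3,$$

with $y$ and $v$ evaluated at $T-t$. Up to sign, the optimal gain on $\xi_0$ is the first Lorenz coordinate.

The next example shows how constant coefficients produce the singular clock $1-s$.

**Example 6.2** Let

$$d\xi_0=(u-\xi_1)\,dt,\qquad d\xi_1=u\,dW,\qquad\xi(0)=(1,0)^\top,$$

with cost $\mathsf E(\xi_0(T)+\xi_1(T))^2$. Here $v=(1,1-s)^\top$ and $\theta=1/(1-s)$. The value is $\exp(-T/(1-T))$ for $T<1$, and it is zero for $T=1$ by Lemma 2.3. Approximate null controllability of this output thus has a positive minimal time, which cannot happen when $C=D=0$.

## 7 Dissipativity

In this section the control is a vector, and the diffusion term in (2) is $\sum_{i=1}^2(C_ix+D_iu)\,dW_i$, with independent Brownian motions. The system is *dissipative* for $(Q,R)$ if

$$\mathsf E\int_0^T(x^\top Qx+u^\top Ru)\,dt\ge0\qquad\text{for all }T\text{ and }u,\text{ when }x(0)=0.$$

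Let $\mathcal L(P)$ be the quadratic form in $(u,x)$ obtained by adding the Itô drift of $x^\top Px$ to the running cost. Then $\mathcal L(P)\succeq0$ is the constraint of the primal SDP in [22]. For a controllable deterministic system, dissipativity holds exactly when this LMI has a solution $P\preceq0$ [21].

**Theorem 7.1** No algorithm decides dissipativity from rational data for systems with two Brownian motions. This remains true when the system is mean-square stabilizable, $R\succ0$, and $\mathcal L(P)\succ0$ for some $P$.

**Proof.** Given a Turing machine, let program $a$ print nothing until the machine halts, and print $0$ forever afterwards. Then $S_a=\infty$ if the machine halts, and $S_a=0$ otherwise.

Use Proposition 4.2 with $\kappa=1$. Adjoin a coordinate $\gamma$ with $\gamma'=-\eta^2$, and compute an integer initial value $\gamma(0)\ge1+\max(E_a,0)$. If the machine halts, $\gamma$ has a zero. Otherwise $\gamma\ge1$ throughout.

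All coordinates are bounded by $M_a$ times a fixed power of $1/\rho$. We may therefore apply Proposition 3.2 with $w_0=0$ and $N$ so large that $|\theta|\le M_a\rho$. The factor $c(s)$ of Lemma 2.2 then has a computable positive lower bound.

The function $1/(D^\top v)$ is continuous and semialgebraic on the closed real set $\{(\rho,\rho^{-1},y):\rho\ne0\}$. It therefore has polynomial growth there [3, Proposition 2.6.2]. Along our solution, this gives $D^\top v\ge\rho^\nu/M_a$ for a fixed integer $\nu\ge0$.

Replace $A$ by $A-\lambda I$, with a positive integer $\lambda$ so large that the uncontrolled system is mean-square stable. This multiplies $v$ by $\rho^\lambda$ and leaves $\theta$ unchanged. Let $P$ be the corresponding solution from Lemma 2.2, and let $L$ be the vector $L_i$ that belongs to $\gamma$. With $\mu=\lambda+\nu$, we can compute a rational $\delta>0$ such that

$$L^\top PL\ge2\delta\rho^{2\mu}\gamma^2.$$

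Also, $L^\top PL=0$ wherever $\gamma=0$. Put $\omega=L^\top PL-\delta\rho^{2\mu}$. Then $\omega(0)>0$ in both cases. If the machine does not halt, $\omega>0$ everywhere. If it halts, $\omega<0$ on some interval.

Add a scalar state $\xi$ and a scalar control $u_0$:

$$dx=(Ax+Bu)\,dt+(Cx+Du)\,dW_1+Lu_0\,dW_2,\qquad d\xi=-\mu\xi\,dt+u_0\,dW_2.$$

Write $\bar x=(x,\xi)$, $\bar u=(u,u_0)$ and $\bar G=\operatorname{diag}(P(0),-\delta)$. Let the running cost $q(\bar x,\bar u)$ be the Itô drift of $\bar x^\top\bar G\bar x$. Apply Itô's formula to $x^\top P(T-t)x-\delta e^{-2\mu(T-t)}\xi^2$. For the zero initial state, this gives

$$\mathsf E\int_0^Tq\,dt=\mathsf E\,\bar x(T)^\top\bar G\bar x(T)=\mathsf E\int_0^T\big[D^\top PD\,(u-Kx)^2+\omega\,u_0^2\big]dt,$$

with $P,K,\omega$ evaluated at $T-t$. If the machine does not halt, this is always nonnegative. If it halts, take $T$ large, $u=Kx$, and $u_0$ the indicator of an interval on which $\omega(T-t)<0$. The cost is then negative.

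It remains to arrange the three additional conditions. Add a vector state $\chi$ and a vector control $u_1$, with

$$d\chi=(\chi+u_1)\,dt+(\bar x,\bar u)\,dW_2,$$

and add $|u_1|^2$ to the cost. Dissipativity is unaffected, since this term is nonnegative and $u_1=0$ is allowed. The feedback $\bar u=0$, $u_1=-2\chi$ is stabilizing. The form $\mathcal L(\operatorname{diag}(-\bar G,I))$ equals

$$|u_1+\chi|^2+|\chi|^2+|\bar x|^2+|\bar u|^2,$$

which is positive definite.

Finally, the control weight is $\operatorname{diag}(D^\top P(0)D,\omega(0),I)\succ0$. A rational feedback substitution therefore removes the cross term between state and control, and preserves all the properties above. The resulting system is dissipative exactly when the machine does not halt. □

Feasibility of a rational LMI is decidable. Hence no finite system of LMIs that can be constructed algorithmically from the data characterizes dissipativity in this class.

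## 8 Conclusions

One control and one Brownian motion suffice for the stochastic Riccati equation to contain every polynomial differential equation with rational coefficients. On a finite horizon, with rational data and nonnegative weights, the $\epsilon$-approximation shows that optimal values can be approached computably from above. Theorem 5.2 shows that this is the only restriction on them besides nonnegativity, even for one fixed system. The algebraic values and finite tests of [22] thus depend essentially on the infinite horizon and on the stability requirement.

Two questions remain. We have not tried to minimize the state dimension, and we do not know the least dimension in which (4) can be uncomputable. Also, our proof of Theorem 7.1 uses a second Brownian motion and several controls. It does not settle whether dissipativity is decidable when both the control and the noise are scalar.
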